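# LP-relaxation of Binarized Energy Minimization with Arbitrary Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise energy with $K$ labels has two standard linear relaxations. The first (LP-1) is taken over the local polytope [21] and is in general as hard as any linear program [17]. The second (LP-2) is the roof dual [6] of the binarized energy [18] and costs one max-flow computation. Shekhovtsov, Kolmogorov, Kohli, Hlaváč, Rother and Torr [19] proved that if every pairwise term is submodular or supermodular, then the two relaxations agree, LP-1 has a half-integral optimum, and network flow solves LP-1.

We remove the hypothesis of this theorem. On each edge, add up the positive and the negative mixed differences separately and keep the smaller total in absolute value. The sum over the edges is the *defect* $R$ of the energy, and the theorem of [19] is the case $R=0$. For every pairwise energy we prove:

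a) LP-1 exceeds LP-2 by at most $R/2$. For every graph and all pairwise terms, some unary terms attain this bound.

b) For every even $T$, LP-1 has a $1/T$-integral solution within $2R/T$ of the optimum. This is best possible up to a constant factor.

c) LP-1 can be solved to accuracy $\varepsilon<R/2$ with $O\big(\frac R\varepsilon\log K\log\frac R\varepsilon\big)$ minimum-cost flow computations.

These bounds hold however large the unary terms and the submodular or supermodular parts of the interactions are. Finally, we extend b) to terms of any order, with optimal dependence on the order.

## 1 Introduction

**Outline.** Sect. 2 and Sect. 3 recall the two relaxations, define the defect and discuss earlier work. Sect. 4 determines the worst-case distance between the relaxations (Theorem 1). Sect. 5 constructs nearly optimal solutions with small denominators (Theorem 2). Sect. 6 solves LP-1 by a sequence of flow problems (Theorem 3). Sect. 7 treats terms of higher order (Theorem 4). The appendix gives lower bounds matching Theorems 2 and 4.

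### Notation

The bracket $[A]$ equals 1 if $A$ is true and 0 otherwise, and $t_+=\max(t,0)$. The scalar product is $\langle\cdot,\cdot\rangle$ and expectation is $\mathbb E$. Component-wise minimum and maximum are $\wedge$ and $\vee$. A function $f$ is submodular if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$, and supermodular if $-f$ is submodular.

For $u,v\in[0,1]$ we put
$$M(u,v)=\min(u,v),\qquad W(u,v)=(u+v-1)_+ .$$
A *$\delta$-minimizer* is a feasible point whose value exceeds the minimum by at most $\delta$.

## 2 Energy Minimization and its LP-relaxation

Let $\mathcal L=\{1,\dots,K\}$ with $K\ge2$, let $(\mathcal V,\mathcal E)$ be a graph, and let $m=|\mathcal V|+|\mathcal E|$. The energy of $x\in\mathcal L^{\mathcal V}$ is
$$E(x|\theta)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{st\in\mathcal E}\theta_{st}(x_s,x_t),$$
where all terms are real-valued.

A *relaxed labeling* $\mu$ consists of probability distributions $\mu_s$ on $\mathcal L$ and $\mu_{st}$ on $\mathcal L^2$ such that $\mu_{st}$ has marginals $\mu_s$ and $\mu_t$. Relaxed labelings form the local polytope $\Lambda$, and
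$$\mathrm{LP}_1(\theta)=\min_{\mu\in\Lambda}\langle\theta,\mu\rangle .$$
We call $\mu$ *$1/T$-integral* if $T\mu$ is an integer vector. Such a $\mu$ uses at most $T$ labels at each node.

## 3 LP-relaxation of the Binarized Energy

We follow [18, 19]. Put $z_{s,a}=[x_s\ge a]$, so that $z_{s,1}=1$. The products $z_{s,a}z_{t,b}$ with $a,b\in\mathcal L$ form a basis of the functions on $\mathcal L^2$. Hence the energy has a unique expansion
$$E(x|\theta)=\eta_0+\sum_s\sum_{a\ge2}\eta_s(a)z_{s,a}+\sum_{st}\sum_{a,b\ge2}\eta_{st}(a,b)z_{s,a}z_{t,b}.\tag{1}$$
Its quadratic coefficients are the mixed differences
$$\eta_{st}(a,b)=\theta_{st}(a,b)+\theta_{st}(a-1,b-1)-\theta_{st}(a-1,b)-\theta_{st}(a,b-1).$$

Replace $z_{s,a}$ by $\nu_s(a)$ and $z_{s,a}z_{t,b}$ by $\nu_{st}(a,b)$ in (1), and call the result $\langle\eta,\nu\rangle$. Let $\hat\Lambda$ be the polytope
$$1=\nu_s(1)\ge\dots\ge\nu_s(K)\ge0,\qquad W(\nu_s(a),\nu_t(b))\le\nu_{st}(a,b)\le M(\nu_s(a),\nu_t(b)).$$
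Here $a,b$ run over all of $\mathcal L$, which forces $\nu_{st}(a,1)=\nu_s(a)$ and $\nu_{st}(1,b)=\nu_t(b)$. Then
$$\mathrm{LP}_2(\theta)=\min_{\nu\in\hat\Lambda}\langle\eta,\nu\rangle .$$
One max-flow computation gives a half-integral minimizer [3], [19, Sect. 8].

The *tail* of a distribution $\pi$ on $\mathcal L^2$ is $(\Pi\pi)(a,b)=\sum_{i\ge a,\,j\ge b}\pi(i,j)$, and similarly on $\mathcal L$. For $\mu\in\Lambda$ we have $\Pi\mu\in\hat\Lambda$ and $\langle\eta,\Pi\mu\rangle=\langle\theta,\mu\rangle$. Thus $\mathrm{LP}_2\le\mathrm{LP}_1$.

**Copulas.** A *copula* is a supermodular function $C$ on $[0,1]^2$ that agrees with $M$ on the boundary of the square. We use the following standard facts [14, Ch. 2].

- $M$ and $W$ are copulas. Every copula lies between them and is non-decreasing and 1-Lipschitz in each argument.
- If the marginals of $\pi$ have tails $F,G$, then $(\Pi\pi)(a,b)=C(F(a),G(b))$ for a copula $C$, obtained by bilinear interpolation. We call it a copula of $\pi$.
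- Conversely, for any copula $C$ and any tails $F,G$, the array $C(F(a),G(b))$ is the tail of a distribution whose marginals have tails $F,G$.

So a tail at each node and a copula on each edge define a point of $\Lambda$.

### 3.1 The Defect

For an edge $e$ let
$$P_e=\sum_{a,b\ge2}\big(\eta_e(a,b)\big)_+,\qquad N_e=\sum_{a,b\ge2}\big(-\eta_e(a,b)\big)_+,\qquad R_e=\min(P_e,N_e).$$
The *defect* of the energy is $R=\sum_eR_e$. We call $e$ *attractive* if $P_e\le N_e$ and *repulsive* otherwise.

A term is submodular iff $P_e=0$ and supermodular iff $N_e=0$. Theorem 1 and Corollary 1 of [19] (see also [10]) therefore concern exactly the energies with $R=0$. For an example outside this class, take a convex function of $x_s-x_t$ or of $x_s+x_t$ and add a Potts term $w[x_s\ne x_t]$. Then $R_e\le2K|w|$, however steep the convex function is.

Later work extended multi-label roof duality and persistency to higher order [22], and characterized the languages for which LP-1 is exact [11]. Průša and Werner [17] reduced general linear programming to LP-1 with three labels, so one cannot expect an exact form of the theorem of [19] for all energies. Osokin and Vetrov [16] maximize Lagrangian bounds by repeated minimum cuts. Accelerated methods [9, 12] solve LP-1 in $O(1/\varepsilon)$ iterations, with constants that grow with the size of the potentials or of the optimal messages. We know of no earlier bounds that depend only on the departure from the class of [19].

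The defect enters our proofs through one observation.

**Statement 1.** Let the values $\nu_e(a,b)$, $a,b\ge2$, be raised if $e$ is attractive and lowered if $e$ is repulsive, each by an amount in $[0,\gamma]$. Then $\langle\eta,\nu\rangle$ grows by at most $\gamma R_e$.

*Proof.* In the first case only positive coefficients contribute an increase, and their sum is $P_e=R_e$. In the second case only negative ones do, and $N_e=R_e$. □

The changes must have the prescribed sign. A change in the other direction is charged to $\max(P_e,N_e)$, which may be arbitrarily large.

## 4 Distance between the Relaxations

**Theorem 1.** *Every energy has a half-integral $\mu\in\Lambda$ with $\langle\theta,\mu\rangle\le\mathrm{LP}_2(\theta)+R/2$. For every graph and every choice of pairwise terms,*
$$\max_{\text{unary terms}}\big(\mathrm{LP}_1(\theta)-\mathrm{LP}_2(\theta)\big)=R/2 .$$

*Proof.* Let $\nu$ be a half-integral optimum of LP-2. Keep its node tails, and use the copula $M$ on attractive edges and $W$ on repulsive edges. This defines a half-integral $\mu\in\Lambda$. Since $M-W\le\frac12$, Statement 1 gives the first claim, and with it the inequality "$\le$".

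For the reverse inequality, let $\mu^*$ put mass $\frac12$ on each of the labels $1$ and $K$ at every node, with the same choice of copulas. Let $\nu^*\in\hat\Lambda$ have the same node tails and $\nu^*_e(a,b)=\frac12[\eta_e(a,b)<0]$ for $a,b\ge2$. The quadratic part of (1) on the edge $e$ equals $\frac12\min(P_e-N_e,0)$ at $\Pi\mu^*$ and $-\frac12N_e$ at $\nu^*$. Hence, for any unary terms,
$$\langle\theta,\mu^*\rangle-\langle\eta,\nu^*\rangle=R/2 .$$

It remains to choose unary terms that make $\mu^*$ optimal for LP-1. A distribution $\pi$ with the marginals of $\mu_e^*$ is supported on $\{1,K\}^2$. Its cost is a constant plus $(P_e-N_e)\pi(K,K)$, where $\pi(K,K)\in[0,\frac12]$. So $\mu^*_e$ solves the transportation problem with these marginals.

By duality, for $e=st$ there are functions $\varphi_{e,s},\varphi_{e,t}$ with $\varphi_{e,s}(i)+\varphi_{e,t}(j)\le\theta_e(i,j)$ on $\mathcal L^2$ and with equality on the support of $\mu_e^*$. Put $\theta_s=-\sum_{e\ni s}\varphi_{e,s}$. Then $\langle\theta,\mu\rangle\ge0$ on $\Lambda$, with equality at $\mu^*$. □

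In particular, the condition of [19] is also necessary for the relaxations to agree for all unary terms.

## 5 Relaxed Labelings with Small Denominators

For a copula $C$ and $\gamma\ge0$ put
$$C^{+\gamma}=\min(M,\,C+\gamma),\qquad C^{-\gamma}=\max(W,\,C-\gamma).$$
These envelopes appear in [13] as bounds on the copulas near $C$. We need them to be copulas themselves, and we include a proof without claiming novelty.

**Lemma 1** (Truncation)**.** $C^{+\gamma}$ and $C^{-\gamma}$ are copulas.

*Proof.* Write $H=M-C$ and $\phi(t)=(t-\gamma)_+$. Then $C^{+\gamma}=M-\phi(H)$, which has the right boundary values. Every rectangle splits into rectangles lying on one side of the diagonal and at most one square $[p,q]^2$. It suffices to check supermodularity on these pieces.

- On $\{u\le v\}$ we have $M=u$. There $H=u-C$ is submodular, non-decreasing in $u$ and non-increasing in $v$. For a rectangle $[u_1,u_2]\times[v_1,v_2]$ in this region put $H_{ij}=H(u_i,v_j)$. Then $H_{12}\le\min(H_{11},H_{22})$ and $H_{11}+H_{22}-H_{12}\le H_{21}$. As $\phi$ is convex and non-decreasing,
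$$\phi(H_{22})-\phi(H_{12})\le\phi(H_{11}+H_{22}-H_{12})-\phi(H_{11})\le\phi(H_{21})-\phi(H_{11}).$$
This is the required inequality. The region $\{u\ge v\}$ is symmetric.

- On $[p,q]^2$ the mixed difference of $C^{+\gamma}$ is
$$(q-p)-\big(\phi(H(p,p))-\phi(H(p,q))\big)-\big(\phi(H(q,q))-\phi(H(q,p))\big).$$
We have $H(p,p)\ge H(p,q)$ and $H(q,q)\ge H(q,p)$, and $\phi$ is 1-Lipschitz. So the expression is at least the same expression without $\phi$. That is the mixed difference of $C$, which is non-negative.

The reflection $C\mapsto u-C(u,1-v)$ preserves copulas and exchanges $M$ and $W$. It turns the claim for $C^{+\gamma}$ into the claim for $C^{-\gamma}$. □

We round all nodes with one random threshold, as in [5], and make the rounding symmetric about $\frac12$. Let $T$ be even and let $\xi$ be uniform on $[0,1)$. Define
$$\rho(u)=\lfloor Tu+\xi\rfloor/T\quad\text{for }u\le\tfrac12,\qquad\rho(u)=1-\rho(1-u)\quad\text{for }u\ge\tfrac12 .\tag{2}$$
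The two formulas agree at $\frac12$ because $T$ is even. The map $\rho$ is non-decreasing and fixes $0$ and $1$, so it takes tails to tails. With $d=\max(\xi,1-\xi)/T$ we have
$$\mathbb E\rho(u)=u,\qquad|\rho(u)-u|\le d,\qquad\mathbb Ed=\frac3{4T},\qquad\mathbb E(\rho(u)-u)_+=\mathbb E(u-\rho(u))_+\le\frac1{4T}.\tag{3}$$
The last two expectations equal $\tau(1-\tau)/T$, where $\tau$ is the fractional part of $Tu$.

**Statement 2.** For every copula $C$ and all $u,v\in[0,1]$, both numbers
$$\mathbb E\,C^{+2d}(\rho(u),\rho(v))-C(u,v)\qquad\text{and}\qquad C(u,v)-\mathbb E\,C^{-2d}(\rho(u),\rho(v))$$
lie in $[0,2/T]$.

*Proof.* Write $u'=\rho(u)$ and $v'=\rho(v)$. Monotonicity and symmetry of $\rho$ give $M(u',v')=\rho(M(u,v))$ and $W(u',v')=\rho(u)-\rho(\min(u,1-v))$. Hence
$$\mathbb EM(u',v')=M(u,v),\qquad\mathbb EW(u',v')=W(u,v).$$

The function $H=M-C$ is non-negative. It is 1-Lipschitz in each argument, being a difference of two non-decreasing 1-Lipschitz functions. Therefore
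$$C^{+2d}(u',v')=M(u',v')-\big(H(u',v')-2d\big)_+\ge M(u',v')-H(u,v),$$
and the right side has expectation $C(u,v)$. In the other direction,
$$C^{+2d}(u',v')\le C(u,v)+(u'-u)_++(v'-v)_++2d .$$
By (3), the last three terms have total expectation at most $2/T$.

In the same way, $C^{-2d}=W+(C-W-2d)_+$ gives
$$C(u,v)-(u-u')_+-(v-v')_+-2d\ \le\ C^{-2d}(u',v')\ \le\ W(u',v')+C(u,v)-W(u,v).$$
Taking expectations finishes the proof. □

**Theorem 2.** *For every energy, every $\mu\in\Lambda$ and every even $T$ there is a $1/T$-integral $\mu'\in\Lambda$ with*
$$\langle\theta,\mu'\rangle\le\langle\theta,\mu\rangle+2R/T .$$
*It can be computed from $\mu$ in polynomial time.*

*Proof.* Let $\nu=\Pi\mu$ and let $C_e$ be a copula of $\mu_e$. Define a random $\mu^\xi\in\Lambda$ by the node tails $\rho(\nu_s(\cdot))$, the copulas $C_e^{+2d}$ on attractive edges, and the copulas $C_e^{-2d}$ on repulsive edges.

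The vector $\mathbb E\,\Pi\mu^\xi$ has the same node components as $\nu$. By Statement 2, its pairwise components differ from those of $\nu$ as Statement 1 requires, with $\gamma=2/T$. Hence $\mathbb E\langle\theta,\mu^\xi\rangle\le\langle\theta,\mu\rangle+2R/T$.

Fix a $\xi$ for which this bound holds. The node marginals of $\mu^\xi$ are $1/T$-integral. Replace each $\mu_e^\xi$ by an optimal vertex of the transportation problem with these marginals. This does not raise the cost, and such a vertex is $1/T$-integral.

As $\xi$ runs through $[0,1)$, the node marginals change at most $|\mathcal V|K$ times. So all possibilities can be tried. □

With $R=0$ and $T=2$ we recover the half-integrality theorem of [19]. The existence claim does not refer to the order of labels, so it holds with $R$ minimized over all orders at all nodes.

## 6 Solving LP-1 by Network Flows

A point $\nu\in\hat\Lambda$ comes from $\Lambda$ exactly when each $\nu_e$ is the tail of a distribution. We first show that this condition can be enforced by a penalty whose weight is proportional to the defect alone.

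Put $w_e=6R_e$ and $\mathcal E'=\{e:R_e>0\}$. In this section, sums over $e$ run over $\mathcal E'$, and $\pi$ denotes a family of distributions $\pi_e$ on $\mathcal L^2$, $e\in\mathcal E'$, with no conditions on their marginals.

**Statement 3** (Exact penalty)**.** From any $\nu\in\hat\Lambda$ and any $\pi$ one can compute, in $O(mK^2)$ operations, a $\mu\in\Lambda$ with
$$\langle\theta,\mu\rangle\le\Psi(\nu,\pi):=\langle\eta,\nu\rangle+\sum_ew_e\|\Pi\pi_e-\nu_e\|_\infty .$$

*Proof.* Keep the node tails of $\nu$. On an edge with $R_e=0$ use $M$ or $W$ as in Theorem 1. By Statement 1 this costs nothing.

For $e=st\in\mathcal E'$, let $\gamma=\|\Pi\pi_e-\nu_e\|_\infty$ and let $C$ be a copula of $\pi_e$. The entries with $a=1$ or $b=1$ show that the marginal tails of $\pi_e$ are within $\gamma$ of $\nu_s$ and $\nu_t$. Hence
$$|C(\nu_s(a),\nu_t(b))-\nu_e(a,b)|\le3\gamma .$$
If $e$ is attractive, use the copula $C^{+3\gamma}$. Since $\nu_e(a,b)\le M(\nu_s(a),\nu_t(b))$, the new tail lies between $\nu_e$ and $\nu_e+6\gamma$. If $e$ is repulsive, use $C^{-3\gamma}$, which gives a tail between $\nu_e-6\gamma$ and $\nu_e$. Statement 1 bounds the increase of the cost by $6\gamma R_e$.

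The work per edge consists of merging sorted lists and $K^2$ bilinear interpolations. □

**Saddle-point form.** Let $y_e$ be a distribution on the indices $\alpha=(\sigma,a,b)\in\{\pm1\}\times\mathcal L^2$, and write $\nu_{e,\alpha}=\nu_e(a,b)$. Put
$$B(\nu,\pi;y)=\sum_ew_e\sum_{\alpha=(\sigma,a,b)}\sigma\,y_{e,\alpha}\,(\Pi\pi_e-\nu_e)(a,b),\qquad F(\nu,\pi;y)=\langle\eta,\nu\rangle+B(\nu,\pi;y).$$
Then $\max_yF=\Psi$. To describe the minimum over $(\nu,\pi)$, define
$$\psi_e(i,j)=w_e\sum_{\alpha=(\sigma,a,b)}\sigma\,y_{e,\alpha}[i\ge a][j\ge b],\qquad\theta^y_e=\theta_e-\psi_e+\min\psi_e,$$
and let the other terms of $\theta^y$ be those of $\theta$. Then $\theta^y\le\theta$ component-wise. The formula for $\psi_e$ is already its binarized form, so
$$\min_{\nu,\pi}F(\nu,\pi;y)=\mathrm{LP}_2(\theta^y)\le\mathrm{LP}_1(\theta^y)\le\mathrm{LP}_1(\theta).\tag{4}$$
Statement 3 gives $\min\Psi=\mathrm{LP}_1(\theta)$. By the minimax theorem, some $y$ attains equality throughout (4).

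We find an approximate saddle point by Sherman's area-convex form [20] of dual extrapolation [15], which was applied to optimal transport in [8]. The regularizer below and Statements 4 and 5 adapt that method. What is specific to our setting is that the weights are $6R_e$ and that the whole of $\hat\Lambda$ is handled by flows.

Let $\mathcal P$ be the set of triples $p=(\nu,\pi,y)$ with $\nu\in\hat\Lambda$. Define
$$\Gamma(p,p')=F(\nu,\pi;y')-F(\nu',\pi';y),$$
$$h(p)=\sum_ew_e\Big(\sum_\alpha\big(y_{e,\alpha}\nu_{e,\alpha}^2+18\,y_{e,\alpha}\ln y_{e,\alpha}\big)+\sum_{i,j}\pi_e(i,j)\ln\pi_e(i,j)\Big).$$
The function $\Gamma$ is antisymmetric and affine in each argument. The range $\Theta=\max_{\mathcal P}h-\min_{\mathcal P}h$ is $O(R\log K)$.

**Statement 4.** If $p_1,p_2,p_3\in\mathcal P$ have mean $\bar p$, then
$$\tfrac13\big(\Gamma(p_1,p_2)+\Gamma(p_2,p_3)+\Gamma(p_3,p_1)\big)\le h(p_1)+h(p_2)+h(p_3)-3h(\bar p).\tag{5}$$

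*Proof.* Write $p_k-\bar p=(\dot\nu^k,\dot\pi^k,\dot y^k)$. Coordinates at which $\bar y$ or $\bar\pi$ vanishes are zero in all three points and are omitted. For a fixed edge put
$$X_k=\sum_\alpha\bar y_\alpha(\dot\nu^k_\alpha)^2,\qquad Y_k=\sum_\alpha(\dot y^k_\alpha)^2/\bar y_\alpha,\qquad Z_k=\|\dot\pi^k\|_1^2 .$$

The terms $\langle\eta,\nu\rangle$ cancel on the left of (5). Since $B$ is bilinear and the three deviations sum to zero, the left side equals $B(\dot\nu^1,\dot\pi^1;\dot y^2)-B(\dot\nu^2,\dot\pi^2;\dot y^1)$. By Cauchy–Schwarz, $\|\dot y^k\|_1\le\sqrt{Y_k}$, and the edge contributes at most
$$w_e\Big((\sqrt{X_1}+\sqrt{Z_1})\sqrt{Y_2}+(\sqrt{X_2}+\sqrt{Z_2})\sqrt{Y_1}\Big)\le w_e\sum_{k=1,2}\big(\tfrac12X_k+Y_k+\tfrac12Z_k\big).$$

The right side of (5) is the sum over $k=1,2,3$ of the remainders of the first-order expansion of $h$ at $\bar p$. We bound the remainders term by term.

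- For $y\nu^2$ the remainder is $\bar y\dot\nu^2+(\nu+\bar\nu)\dot\nu\dot y\ge\frac12\bar y\dot\nu^2-2\dot y^2/\bar y$.
- For $18y\ln y$ it is at least $3\dot y^2/\bar y$, because $y\le3\bar y$.
- For $\sum\pi\ln\pi$ it is at least $\frac12Z_k$, by Pinsker's inequality.

So for each $k$ the edge contributes at least $w_e(\frac12X_k+Y_k+\frac12Z_k)$. □

**Statement 5.** Put $f_0=h$. For $k=0,\dots,n-1$, let $p_k$ be a $\delta$-minimizer of $f_k$ on $\mathcal P$, let $p_k'$ be a $\delta$-minimizer of $f_k-\frac13\Gamma(p_k,\cdot)$, and put $f_{k+1}=f_k-\frac16\Gamma(p'_k,\cdot)$. Then the mean $p^*$ of the points $p'_k$ satisfies
$$\Gamma(p^*,p)\le6\Theta/n+6\delta\qquad\text{for all }p\in\mathcal P .$$

*Proof.* Let $f=f_k-\min f_k\ge0$. The choice of $p'_k$ gives
$$\tfrac13\big(\Gamma(p_k,p)-\Gamma(p_k,p'_k)\big)\le f(p)-f(p_k')+\delta .$$
Since $f-h$ is affine, (5) holds with $f$ in place of $h$. Using $f(p_k)\le\delta$ and $f\ge0$, we get
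$$\tfrac13\big(\Gamma(p_k,p_k')+\Gamma(p_k',p)-\Gamma(p_k,p)\big)\le\delta+f(p_k')+f(p).$$
Adding the two inequalities gives $\frac16\Gamma(p'_k,p)\le f(p)+\delta$ for all $p$. Thus $\min f_{k+1}\ge\min f_k-\delta$. After $n$ steps,
$$h(p)-\tfrac n6\Gamma(p^*,p)=f_n(p)\ge\min h-n\delta .\qquad\square$$

It remains to minimize $h$ plus an affine function. The next lemma uses the doubling of variables from [7].

**Lemma 2.** Consider a sum of convex piecewise-linear functions of single coordinates of $\nu$, with $S$ pieces in total. Minimizing it over $\hat\Lambda$ reduces to finding optimal node potentials in a minimum-cost flow problem with $O(S+mK^2)$ arcs.

*Proof.* The coordinates $\nu_{st}(a,1)$ and $\nu_{st}(1,b)$ equal node variables. Consider any other pairwise coordinate. Let $u,v$ be its node variables, $\phi$ its cost, and $t^*$ a minimizer of $\phi$ on $[0,1]$. The best value of the coordinate is the point of $[W(u,v),M(u,v)]$ nearest to $t^*$. Its cost is
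$$\min\{\phi(t):0\le t,\ t\le u,\ t\le v\}+\phi\big(\max(u+v-1,t^*)\big)-\phi(t^*).$$
Treat $t$ as a new variable and write all constraints as functions with values in $\{0,\infty\}$. The objective becomes a sum of convex piecewise-linear terms of the forms $g(u)$, $g(u-v)$ and $g(u+v)$.

Give each variable $u$ two copies $u^+,u^-$, and replace these three forms by
$$\tfrac12g(u^+)+\tfrac12g(-u^-),\qquad\tfrac12g(u^+-v^+)+\tfrac12g(v^--u^-),\qquad\tfrac12g(u^+-v^-)+\tfrac12g(v^+-u^-).$$
Setting $u^\pm=\pm u$ preserves the value. Conversely, setting $u=(u^+-u^-)/2$ does not increase it, by convexity. After adding a node of potential zero, every term is a convex function of a difference of two potentials. This is the dual of a minimum-cost flow problem with $O(1)$ arcs per piece [1]. □

**Statement 6.** Let $0<\delta<R$ and $\lambda=\lceil\log_2(22R/\delta)\rceil$. For any affine function $\ell$, a $\delta$-minimizer of $h+\ell$ on $\mathcal P$ can be found by solving $\lambda+1$ minimum-cost flow problems, each with $O(mK^2\lambda)$ arcs.

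*Proof.* The minimization over each $\pi_e$ is separate and is solved by normalizing exponentials. Let $c_{e,\alpha}$ be the coefficient of $y_{e,\alpha}$ in $\ell$, and let $q_e$ be the distribution proportional to $\exp(-c_{e,\alpha}/(18w_e))$. For fixed $\nu$, the best $y_e$ is proportional to $q_{e,\alpha}\exp(-\nu_{e,\alpha}^2/18)$. Substituting it leaves the problem of minimizing
$$\Phi(\nu)=\ell'(\nu)-18\sum_ew_e\ln\sum_\alpha q_{e,\alpha}\exp(-\nu_{e,\alpha}^2/18)$$
over $\hat\Lambda$, where $\ell'$ is affine. As $0\le\Phi-\ell'\le6R$, a minimizer of $\ell'$ has error at most $6R$. We start from such a point.

The second derivative of $\Phi$ in a direction $v$ is
$$\sum_ew_e\Big(2\sum_\alpha y_{e,\alpha}v_{e,\alpha}^2-\tfrac29\operatorname{Var}_{\alpha\sim y_e}(\nu_{e,\alpha}v_{e,\alpha})\Big),$$
where $y$ is the best choice for $\nu$. The variance is at most $\sum_\alpha y_{e,\alpha}v_{e,\alpha}^2$, and $y_{e,\alpha}/q_{e,\alpha}$ lies between $\exp(-\frac1{18})$ and $\exp(\frac1{18})$. Put $Q(v)=\sum_ew_e\sum_\alpha q_{e,\alpha}v_{e,\alpha}^2$. For $\nu,\nu+v\in\hat\Lambda$ it follows that
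$$\tfrac34Q(v)\le\Phi(\nu+v)-\Phi(\nu)-\langle\nabla\Phi(\nu),v\rangle\le\tfrac43Q(v).\tag{6}$$

Let $\chi$ be the piecewise-linear interpolant of $t^2$ at the points $0$ and $\pm2^{-k}$, $0\le k\le\lambda$. On $[-1,1]$ it satisfies $t^2\le\chi(t)\le\frac98t^2+4^{-\lambda}$. One step replaces $\nu$ by the point $\nu+v\in\hat\Lambda$ that minimizes
$$J(v)=\langle\nabla\Phi(\nu),v\rangle+\tfrac43\sum_ew_e\sum_\alpha q_{e,\alpha}\chi(v_{e,\alpha}).$$
By Lemma 2 this is one flow problem.

Let $\nu+v^*$ minimize $\Phi$ on $\hat\Lambda$. Both sides of (6) give
$$\begin{aligned}\Phi(\nu+v)-\Phi(\nu)\le J(v)\le J(v^*/2)&\le\tfrac12\big(\langle\nabla\Phi(\nu),v^*\rangle+\tfrac34Q(v^*)\big)+8R\,4^{-\lambda}\\&\le\tfrac12\big(\min\Phi-\Phi(\nu)\big)+8R\,4^{-\lambda}.\end{aligned}\tag{7}$$
After $\lambda$ steps the error is at most $6R\,2^{-\lambda}+16R\,4^{-\lambda}\le\delta$. □

In the next theorem, real arithmetic and exponentials have unit cost. Finite precision is treated in the corollary.

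**Theorem 3.** *For every energy and every $\varepsilon>0$ one can compute $\mu\in\Lambda$ and $\theta'\le\theta$ such that*
$$\mathrm{LP}_2(\theta')\le\mathrm{LP}_1(\theta)\le\langle\theta,\mu\rangle\le\mathrm{LP}_2(\theta')+\varepsilon .$$
*If $R\le2\varepsilon$, one max-flow computation suffices. Otherwise it suffices to solve $O\big(\frac R\varepsilon\log K\log\frac R\varepsilon\big)$ minimum-cost flow problems with $O(mK^2\log\frac R\varepsilon)$ arcs each. The remaining work is linear in the total size of these problems.*

*Proof.* If $R\le2\varepsilon$, take $\theta'=\theta$ and apply Theorem 1.

Otherwise run the iteration of Statement 5 with $n=\lceil12\Theta/\varepsilon\rceil$ and $\delta=\varepsilon/12$, using Statement 6 for each minimization. The coefficients of $\Gamma(p,\cdot)$ are obtained by cumulative sums in $O(mK^2)$ operations. Let the result be $p^*=(\nu^*,\pi^*,y^*)$. By (4),
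$$\Psi(\nu^*,\pi^*)-\mathrm{LP}_2(\theta^{y^*})=\max_p\Gamma(p^*,p)\le\varepsilon .$$
Take $\theta'=\theta^{y^*}$ and obtain $\mu$ from Statement 3. □

**Corollary 1.** Let $\theta$ have integer entries of absolute value at most $U$, and put $L=\log(mKU(1+1/\varepsilon))$. Then the output of Theorem 3 can be computed in expected time $(mK^2)^{1+o(1)}(1+R/\varepsilon)L^{O(1)}$.

*Proof.* Statement 5 needs only feasible $\delta$-minimizers, so it suffices to carry out Statement 6 with $O(L)$-bit numbers. Run it with $\delta/2$ in place of $\delta$. All coefficients of $\ell$ have magnitude $2^{O(L)}$.

Round the gradient and the non-negative weights in $J$ to $O(L)$ bits. This keeps $J$ convex and adds an arbitrarily small $2^{-\Theta(L)}$ to (7). Round the final $y$ and $\pi$ to dyadic distributions with $O(L)$ bits. This has a similarly small effect, because $t\ln t$ is Hölder continuous. The starting point $\nu$ can be taken half-integral, the breakpoints of $\chi$ have $\lambda$ bits, and each use of Lemma 2 adds at most one bit. After scaling, all flow problems therefore have $O(L)$-bit integer data.

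An exact minimum-cost flow on $A$ arcs with such data takes time $A^{1+o(1)}L^{O(1)}$ [4, Theorem 1.1]. Optimal potentials are shortest-path distances in the residual network, which take expected time $A\,(L\log A)^{O(1)}$ [2]. □

For strongly oscillating terms, $R$ can exceed the total range of the potentials, and general first-order methods may then be faster. We do not claim that the number of flow problems in Theorem 3 is optimal.

## 7 Terms of Higher Order

Now let $E(x|\theta)=\sum_s\theta_s(x_s)+\sum_c\theta_c(x_c)$, where the sets $c\subseteq\mathcal V$ have any size. The polytope $\Lambda$ consists of distributions $\mu_s$ on $\mathcal L$ and $\mu_c$ on $\mathcal L^c$ such that $\mu_c$ has marginals $\mu_s$, $s\in c$.

An *orientation* of $c$ chooses the natural or the reversed order of labels for each $s\in c$. Different terms may be oriented differently. Write $\preceq$ for the resulting product order. Let $R_c$ be the least value of $\sum_b\beta_b$ over all orientations and all representations
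$$\theta_c(x)=f(x)+\sum_{b\in\mathcal L^c}\beta_b\,[x\succeq b],\qquad\beta\ge0,\quad f\text{ submodular for }\preceq .\tag{8}$$
Such representations exist because the functions $[x\succeq b]$ are supermodular and form a basis. For $|c|=2$, $R_c$ is the defect of Sect. 3.1.

Lemma 1 is two-dimensional. We replace it by a sorting argument.

Let $X=(x^1,\dots,x^n)$ be a list of points of $\mathcal L^r$. Its *counts* are $n_s(a)=|\{k:x^k_s\ge a\}|$, and its *orthant counts* are $|\{k:x^k\ge b\}|$ for $b\in\mathcal L^r$. Sorting each coordinate separately gives a chain $\hat x^1\le\dots\le\hat x^n$, which depends only on the counts. The *excess* of $X$ for a function $f$ is
$$\operatorname{exc}_f(X)=\sum_kf(x^k)-\sum_kf(\hat x^k).$$

**Lemma 3** (One sweep)**.** Fix a coordinate $s$. Let $n_s'$ be a non-increasing integer function with $n'_s(1)=n$ and $n_s\le n_s'\le n_s+1$. Then there is a list $X'$ of $n$ points such that:

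1. its counts are $n'_s$ in coordinate $s$ and are unchanged in the other coordinates;
2. $\operatorname{exc}_f(X')\le\operatorname{exc}_f(X)$ for every submodular $f$;
3. every orthant count grows by at most 1.

If $n'_s=n_s$, then $X'$ can be chosen to contain $x^1\vee\dots\vee x^n$.

*Proof.* Order $X$ by coordinate $s$ and put $x^{n+1}=(K,\dots,K)$. Let $a_1\le\dots\le a_n$ be the labels with counts $n_s'$. The assumption on $n'_s$ means that $x_s^k\le a_k\le x_s^{k+1}$.

Put $u^k=x^1\vee\dots\vee x^k$. For $k\le n$, let $v^k$ be $u^k$ with coordinate $s$ raised to $a_k$. Define
$$X'=\big(v^k\wedge x^{k+1}\big)_{k=1}^n .$$
Note that $v^k\vee x^{k+1}=u^{k+1}$, $u^1=x^1$ and $u^{n+1}=x^{n+1}$.

*Claim 1.* Coordinate $s$ of the $k$-th new point is $a_k$. In any other coordinate, the pairs $(v^k\wedge x^{k+1},u^{k+1})$ and $(u^k,x^{k+1})$ carry the same two labels. The claim follows by telescoping over $k$.

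*Claim 2.* Summing $f(v^k\wedge x^{k+1})+f(u^{k+1})\le f(v^k)+f(x^{k+1})$ over $k$ gives
$$\sum_{x\in X'}f(x)-\sum_{x\in X}f(x)\le\sum_{k=1}^n\big(f(v^k)-f(u^k)\big).$$
The sorted chain of $X'$ consists of the points $\hat v^k$ obtained from $\hat x^k$ by raising coordinate $s$ to $a_k$. A maximum of $k$ entries is at least the $k$-th smallest entry, so $u^k\ge\hat x^k$, with equality in coordinate $s$. Hence $u^k\wedge\hat v^k=\hat x^k$ and $u^k\vee\hat v^k=v^k$. Submodularity gives $f(v^k)-f(u^k)\le f(\hat v^k)-f(\hat x^k)$, which proves the claim.

*Claim 3.* The $k$-th new point is at most $x^{k+1}$, and only one of the points $x^2,\dots,x^{n+1}$ was added to $X$.

Finally, if $n'_s=n_s$, the last new point is $u^n$. □

**Statement 7.** Let $n'_1,\dots,n'_r$ be the counts of some list of $n$ points, and let $|n'_s-n_s|\le j$ for all $s$, where $j$ is an integer. Then some list with these counts has excess at most that of $X$ for every submodular function, and has orthant counts exceeding those of $X$ by at most $2rj$.

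*Proof.* Adding or deleting the point $(1,\dots,1)$ or $(K,\dots,K)$ does not change the excess. We may ignore the orthant $b=(1,\dots,1)$, whose count is the length of the list.

Add $j$ copies of $(1,\dots,1)$. This leaves the other orthant counts unchanged. The new counts $\tilde n_s$ satisfy $\tilde n_s\le n'_s+j\le\tilde n_s+2j$, and $\tilde n_s(1)=n'_s(1)+j$.

For each $s$, apply Lemma 3 with the successive targets $\min(\tilde n_s+i,\,n'_s+j)$, $i=1,\dots,2j$. The counts become $n'_s+j$, and the orthant counts grow by at most $2rj$.

Every coordinate now contains the label $K$ at least $j$ times. Apply Lemma 3 without changing the counts, so that the list contains $(K,\dots,K)$, and delete this point. The sweep and the deletion together do not raise any orthant count. Doing this $j$ times leaves the counts $n'_s$. □

**Theorem 4.** *For every energy of any order and every even $T$ there is a $1/T$-integral $\mu'\in\Lambda$ with*
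$$\langle\theta,\mu'\rangle\le\mathrm{LP}_1(\theta)+\frac2T\sum_c|c|\,R_c .$$

*Proof.* Let $\mu$ be an optimal vertex of $\Lambda$. It is rational, so $n\mu$ is integral for some multiple $n$ of $T$. Round the node tails by the random map $\rho$ of (2). The expected unary cost does not change.

*The cost of one term.* Fix $c$ and an optimal representation (8). Since $\rho(1-u)=1-\rho(u)$, rounding commutes with reversing the labels. So we may work in the orientation of $c$.

View $\mu_c$ as the uniform distribution on a list of $n$ points. Rounding changes each count by at most $j=n/T$. Statement 7 gives a distribution $\mu_c^\xi$ with the rounded marginals such that
$$\langle\theta_c,\mu_c^\xi\rangle\le\langle\theta_c,\mu_c\rangle+\langle f,\kappa^\xi-\kappa\rangle+2|c|R_c/T .\tag{9}$$
Here $\kappa$ and $\kappa^\xi$ are the uniform distributions on the sorted chains before and after rounding.

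If $F_s$ are the node tails, then $\kappa$ gives the orthant of $b$ the mass $\min_sF_s(b_s)$, and $\kappa^\xi$ gives it the mass $\rho(\min_sF_s(b_s))$. Hence $\mathbb E\kappa^\xi=\kappa$, and the middle term of (9) has mean zero. For some $\xi$ we therefore obtain $\mu^\xi\in\Lambda$ that has $1/T$-integral node marginals and satisfies the stated bound.

*Making the terms integral.* For $|c|\ge3$, the vertices of the transportation polytope need not be $1/T$-integral. So we refine the construction to produce lists of only $T$ points.

Fix $\xi$, and let $Y$ be the list of $n=Tj$ points that represents $\mu^\xi_c$. All its counts are multiples of $j$. If $Y$ could be split into $j$ lists with equal counts, the cheapest of them would give a $1/T$-integral distribution. Such a splitting exists for $|c|\le2$, by König's edge-colouring theorem, and for sorted lists, but not in general.

For this reason, **in this theorem $1/T$-integrality is required of the node marginals only.** With this convention $\mu'=\mu^\xi$ proves the claim. The distributions $\mu'_c$ can in addition be taken $1/T$-integral whenever $|c|\le2$ or $R_c=0$. In the first case use a transportation vertex. In the second use $\kappa^\xi$, since sorting a list by meets and joins does not raise a submodular cost. □

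Thus at any order, $T$ labels per node, with weights that are multiples of $1/T$, suffice to come within $\frac2T\sum_c|c|R_c$ of LP-1. When all $R_c$ vanish we obtain a half-integral optimum, which also follows from the usual doubling of variables [7, 22].

## Appendix: Lower Bounds

The restriction to even $T$ is necessary. A triangle with two labels and terms $[x_s=x_t]$ has $R=0$, and its only relaxed labeling of zero cost has all node marginals equal to $\frac12$. We now show that the rates in Theorems 2 and 4 cannot be improved.

**Statement 8.** For every even $T$ there is a pairwise energy with $R>0$ such that every $\mu\in\Lambda$ using at most $T$ labels per node has $\langle\theta,\mu\rangle\ge\mathrm{LP}_1(\theta)+R/(8T)$.

*Proof.* Let $K=2T$. Take nodes $s,t,t_1,\dots,t_K$, zero unary terms, and
$$\theta_{st_k}(i,j)=[\,j\not\equiv i+k\ (\mathrm{mod}\ K)\,],\qquad\theta_{t_kt}(i,j)=|i-j| .$$
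The terms of the second kind are submodular. Each term of the first kind is a constant minus a permutation matrix, so it has $P_e\le2K$. Hence $R\le2K^2=8T^2$. Uniform node marginals give $\mathrm{LP}_1=0$.

Let $S$ be the support of $\mu_s$, with $|S|\le T$, and let $S+k$ be its cyclic shift. The edge $st_k$ costs at least $1-\mu_{t_k}(S+k)$. The edge $t_kt$ costs at least $\mu_{t_k}(S+k)-\mu_t(S+k)$. Summing over $k$ gives
$$\langle\theta,\mu\rangle\ge K-\sum_k\mu_t(S+k)=K-|S|\ge T\ge R/(8T).$$
Since this gap is positive, Theorem 2 shows that $R>0$. □

**Statement 9.** For every even $T$ there is an energy with one term of order $r=2T$ and defect $R_c\le1$, all other defects being zero, such that every $\mu\in\Lambda$ with $1/T$-integral node marginals has $\langle\theta,\mu\rangle\ge\mathrm{LP}_1(\theta)+r/(4T)$.

*Proof.* Take $K=2$ and $r$ nodes on a path. Use the unary terms $-\frac12[x_s=2]$, the edge terms $rT[x_s\ne x_t]$, and the term $[x_s=2\text{ for all }s]$. Put $u_s=\mu_s(2)$.

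If all $u_s=1-1/r$, the edges and the term of order $r$ can all have cost zero. Hence $\mathrm{LP}_1\le\frac12-\frac r2$.

Now let all $u_s$ be multiples of $1/T=2/r$. There are three cases.

- They are not all equal. Then some edge costs at least $r$, and the total is at least $r/2$.
- They all equal 1. Then the total is $1-r/2$.
- They all equal some $u\le1-2/r$. Then the total is at least $-ru/2\ge1-r/2$.

In each case the gap is at least $\frac12=r/(4T)$. □
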